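# Spectrum-Free Convergence of Random-Scan Belief Propagation for Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing for linear regression is well understood for i.i.d. zero-mean designs, but it can diverge when the columns are correlated. It was observed more than a decade ago that updating one randomly chosen variable at a time restores convergence. We give a proof of this effect. For a standard Gaussian prior and unit noise, undamped random-scan belief propagation (BP) converges linearly to the posterior mean for *every* design whose entries are smaller than $1/2$ in magnitude. No assumption is made on the dimensions, signs, row or column norms, or singular values, and the rate is independent of the spectrum. To our knowledge, this is the first guarantee of this kind for unmodified BP. We also prove global convergence for arbitrary bounded priors when the entries are small and the signal-to-noise ratio is below a constant. Finally, we show that parallel and cyclic updates can diverge with arbitrarily small entries, and that the constant $1/2$ cannot be raised above $\sqrt2$.

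## 1 INTRODUCTION

Belief propagation (Pearl, 1988) is one of the basic algorithms of probabilistic inference. Applied to the linear model $\mathbf y=\boldsymbol\Phi\mathbf x+\text{noise}$, it underlies methods for multiuser detection (Montanari et al., 2005) and distributed estimation (Du et al., 2018). Its dense limit, approximate message passing (AMP), is a standard tool in high-dimensional statistics (Donoho et al., 2009; Bayati and Montanari, 2011).

These methods are fragile. A small nonzero mean in the entries of $\boldsymbol\Phi$ creates a large singular value, and the usual parallel iteration then diverges, even for a Gaussian prior. The remedies that come with proofs modify the algorithm. They add damping tuned to the singular values (Rangan et al., 2019b), a singular value decomposition (Rangan et al., 2019a), or an inner loop (Rangan et al., 2017).

Experiments point to a simpler remedy. Caltagirone et al. (2014) found numerically that convergence returns when the variables are updated one at a time in random order. Manoel et al. (2015) built swept AMP on this observation and applied it to a range of difficult designs. Whether a random schedule provably removes the dependence on the spectrum has, as far as we know, remained open, even in the Gaussian case. Classical contraction arguments cannot answer the question, because they apply equally to the parallel schedule, which fails.

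**Our contributions.** We identify an energy of the messages whose expected change under a random update contains no term governed by the singular values of $\boldsymbol\Phi$. This leads to the following results.

1. For Gaussian priors, random-scan BP converges whenever $\max_{a,i}|\phi_{ai}|<1/2$ (Theorem 1). The number of passes over the data is at most of order the signal-to-noise ratio, up to a logarithm. For square designs with entries of equal magnitude, it is of order the square root of that ratio.
2. For arbitrary priors on $[-1,1]$, including sparse and discrete ones, moment-matched random-scan BP converges globally when the entries are small and the squared row and column norms are below $1/2$ (Theorem 2).
3. There is a $\pm1/\sqrt n$ design on which both parallel and cyclic BP diverge (Theorem 3). With entries slightly above $\sqrt2$, random-scan BP can also fail (Theorem 4).

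## 2 PRELIMINARIES

**Notation.** Vectors and matrices are bold. The design $\boldsymbol\Phi=(\phi_{ai})$ has $m$ rows, indexed by $a$, and $n$ columns, indexed by $i$ and $j$. An *edge* is a pair $(a,i)$ with $\phi_{ai}\ne0$, and sums of message quantities run over edges. The norm $\|\cdot\|$ is Euclidean, also for arrays indexed by edges. When discussing one edge we often drop its indices. We set

$$
\varepsilon=\max_{a,i}|\phi_{ai}|,\qquad S=\max\Big\{\max_a\sum_i\phi_{ai}^2,\ \max_i\sum_a\phi_{ai}^2\Big\}.
$$

Both numbers are blind to signs. A $\pm1/\sqrt n$ matrix of size $n\times n$ has $S=1$, while its largest singular value can be as large as $\sqrt n$.

### 2.1 Bayesian Linear Regression

Given priors $\pi_1,\dots,\pi_n$ on $\mathbb R$, we consider the posterior proportional to

$$
\exp\big(-\tfrac12\|\mathbf y-\boldsymbol\Phi\mathbf x\|^2\big)\prod_i\pi_i(dx_i).
$$

The data $\boldsymbol\Phi$ and $\mathbf y$ are arbitrary and deterministic. The *Gaussian case* is $\pi_i=\mathcal N(0,1)$, for which the posterior mean is $(\mathbf I+\boldsymbol\Phi^\top\boldsymbol\Phi)^{-1}\boldsymbol\Phi^\top\mathbf y$. Other noise and prior variances are handled by rescaling rows and columns. Thus $\varepsilon^2$ bounds the signal-to-noise ratio of one variable in one measurement, and $S$ bounds that of a whole row or column.

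### 2.2 Message Updates and Schedules

Each edge carries a Gaussian message from variable $i$ to measurement $a$, with mean $\mu_{ai}$ and variance $v_{ai}$. To update variable $i$, we compute

$$
t_{ai}=1+\sum_{j\ne i}\phi_{aj}^2v_{aj},\quad \rho_{ai}=y_a-\sum_{j\ne i}\phi_{aj}\mu_{aj},\quad A_i=\sum_a\frac{\phi_{ai}^2}{t_{ai}},\quad B_i=\sum_a\frac{\phi_{ai}\rho_{ai}}{t_{ai}}.
$$

Let $\hat x_i$ and $V_i$ be the mean and variance of the *belief* $b_i(dx)\propto e^{B_ix-A_ix^2/2}\pi_i(dx)$. All messages leaving $i$ are then replaced by

$$
v_{ai}^+=\frac{V_i}{1-\phi_{ai}^2V_i/t_{ai}},\qquad \mu_{ai}^+=\hat x_i-v_{ai}^+\phi_{ai}\,\frac{\rho_{ai}-\phi_{ai}\hat x_i}{t_{ai}}.\tag{1}
$$

In the Gaussian case $V_i=1/(1+A_i)$ and $\hat x_i=V_iB_i$. Then (1) is exactly the sum-product algorithm, and it coincides with the relaxed BP used by Caltagirone et al. (2014). For other priors, (1) is the moment-matched form of BP (Minka, 2001), from which AMP can be derived (Meng et al., 2015).

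The *parallel* schedule updates all variables at once. The *cyclic* schedule visits them in a fixed order. The *random scan* updates one uniformly random variable per step, independently of the past. We call $n$ steps a *sweep*. If the row sums are stored, the expected cost of a sweep is proportional to the number of edges. We write $\hat{\mathbf x}^k$ for the vector of belief means computed from the messages after $k$ steps.

For a function $\mathcal L$ of the messages, define its *drift*

$$
\mathcal G\mathcal L=\sum_{i=1}^n\big(\mathcal L\text{ after updating }i\;-\;\mathcal L\big).
$$

One random step changes $\mathcal L$ by $\mathcal G\mathcal L/n$ in conditional expectation.

### 2.3 Revisiting the Gaussian Variances

In the Gaussian case the variances evolve independently of the means, and they always converge (Du et al., 2018). We use the following version of this fact.

**Lemma 1.** *In the Gaussian case the variance update has a unique positive fixed point $\mathbf v^*$, and $v^*_{ai}\le1$. From any positive initial variances, $\max_{a,i}|\log(v_{ai}/v^*_{ai})|$ never increases. It is multiplied by at most $S/(1+S)$ over any period in which every variable is updated.*

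The question is therefore whether the means converge.

## 3 SPECTRUM-FREE CONVERGENCE FOR GAUSSIAN PRIORS

We start with an identity that holds for every prior. Fix a reference point $\mathbf x^*$ with residual $\mathbf g^*=\mathbf y-\boldsymbol\Phi\mathbf x^*$, and define

$$
w_{ai}=\phi_{ai}^2v_{ai},\qquad T_a=1+\sum_iw_{ai},\qquad p_{ai}=\phi_{ai}(\mu_{ai}-x_i^*)+w_{ai}g_a^*.
$$

The array $\mathbf p$ measures the error of the messages. We also set

$$
g_a=\frac1{T_a}\sum_ip_{ai},\qquad u_i=\hat x_i-x_i^*,\qquad q_{ai}=\sum_{j\ne i}p_{aj},
$$

$$
h_i=-\sum_a\frac{\phi_{ai}q_{ai}}{t_{ai}},\qquad \gamma_{ai}=\frac{q_{ai}+\phi_{ai}u_i}{t_{ai}}.
$$

Here $\mathbf u$ is a primal error and $\mathbf g$ is a dual error. The energy is $\mathcal E=\sum_aT_ag_a^2$.

**Lemma 2.** *For any prior, whenever the current and updated variances are finite and nonnegative,*

$$
B_i=(\boldsymbol\Phi^\top\mathbf g^*)_i+A_ix_i^*+h_i,\qquad p_{ai}^+=\phi_{ai}u_i+w_{ai}^+\gamma_{ai},\tag{2}
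$$

*and updating $i$ changes $g_a$ to $\gamma_{ai}$. Moreover,*

$$
\mathcal G\mathcal E=-2\|\mathbf g\|^2-2\sum_i(h_i-A_iu_i)u_i+\sum_{a,i}e_{ai},\qquad e=w^+\gamma^2-wg^2+\frac{(p-wg)^2-\phi^2u^2}{t}.\tag{3}
$$

For the rest of this section, consider the Gaussian case and let $\mathbf x^*$ be the posterior mean. Then $\boldsymbol\Phi^\top\mathbf g^*=\mathbf x^*$, so (2) gives $h_i=(1+A_i)u_i$. The first two terms of (3) become $-2\|\mathbf g\|^2-2\|\mathbf u\|^2$.

**Remark 1.** A direct estimate of a primal-dual iteration produces terms such as $\mathbf g^\top\boldsymbol\Phi\mathbf u$ and $\|\boldsymbol\Phi^\top\mathbf g\|^2$, which are controlled by the largest singular value. Neither appears in (3). The cancellation needs both features of the random scan: only one variable moves at a time, and all variables are equally likely to move from the same state.

To absorb the edge terms $e_{ai}$, we add one square per edge. With all weights evaluated at $\mathbf v^*$, define

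$$
\mathcal L=\sum_aT_ag_a^2+\sum_{a,i}\frac{2+v_{ai}}{2-v_{ai}}\cdot\frac{p_{ai}^2}{T_a},\qquad K=\max\Big\{\max_aT_a,\ \max_i\frac1{V_i}\Big\}.\tag{4}
$$

Since $v^*_{ai}\le1$ and $t_{ai}\ge1$, we have $K\le1+S$.

**Theorem 1.** *Consider random-scan BP in the Gaussian case. Suppose $\varepsilon<1/2$, and let $\theta=1-4\varepsilon^2$.*

*(a) If the variances start at $\mathbf v^*$, then for any initial means and all $k\ge0$,*

$$
\mathbb E\|\hat{\mathbf x}^k-\mathbf x^*\|^2\le\frac{2n}{\theta}\Big(1-\frac{\theta}{18Kn}\Big)^k\mathcal L_0,
$$

*where $\mathcal L_0$ is the initial value of $\mathcal L$.*

*(b) For any initial means and any positive initial variances, almost surely the messages converge and*

$$
\|\hat{\mathbf x}^k-\mathbf x^*\|^2=\mathcal O\Big(\big(1-\tfrac{\theta}{20Kn}\big)^k\Big).
$$

In the usual dense scaling, the entries have size about $\sqrt{S/n}$. The hypothesis then allows $S$ to grow proportionally to $n$. The rate depends only on the magnitudes $|\phi_{ai}|$, so it is the same for a Hadamard design and for a rank-one design with the same entry sizes.

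**Corollary 1.** *In Theorem 1(a), start from zero means and let $\eta\in(0,1)$. Then $\mathbb E\|\hat{\mathbf x}^k-\mathbf x^*\|^2\le\eta\|\mathbf y\|^2$ once the number of sweeps $k/n$ is at least*

$$
\frac{18K}{\theta}\log\frac{20nK}{\theta\eta}.
$$

*If $m=n$ and all entries have the same magnitude, then $K\le1+2\sqrt S$.*

For comparison, the standard bound for randomized coordinate descent on this problem is of order $1+S$ sweeps, and tuned momentum improves it to $\sqrt{1+S}$ (Nesterov, 2012). On square designs of equal magnitudes, BP reaches the accelerated order with no parameter to tune.

**Remark 2.** Part (a) uses only the inequality $(h_i-A_iu_i)u_i\ge u_i^2$. It therefore extends to the minimizer $\mathbf x^*$ of $\frac12\|\mathbf y-\boldsymbol\Phi\mathbf x\|^2+\frac12\|\mathbf x\|^2+\sum_iR_i(x_i)$, for proper closed convex $R_i$. This includes the elastic net. One keeps the Gaussian variances and takes $\hat x_i$ to minimize $\frac12(1+A_i)x^2-B_ix+R_i(x)$. By (2), $h_i-(1+A_i)u_i\in\partial R_i(\hat x_i)-\partial R_i(x_i^*)$, and monotonicity gives the inequality.

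## 4 CONVERGENCE WITHOUT LOG-CONCAVITY

For a non-Gaussian prior, the variances depend on the means and the iteration is nonlinear. Lemma 2 allows changing variances, so it still applies. In addition, variance errors travel through the matrix $(\phi_{ai}^2)$, whose operator norm is at most $S$. These two facts give a global result.

**Theorem 2.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Suppose each $\pi_i$ is supported on $[-1,1]$, $S<1/2$, and $\varepsilon\le c_0(1-2S)$. Then (1) has a unique fixed point with nonnegative variances. From any initial means and any initial variances in $[0,1/(1-\varepsilon^2)]$, the random scan converges to it almost surely. Its belief means $\mathbf x^*$ satisfy*

$$
\mathbb E\|\hat{\mathbf x}^k-\mathbf x^*\|^2=\mathcal O\Big(\big(1-\tfrac{1-2S}{16n}\big)^k\Big).
$$

The theorem covers binary priors and bounded spike-and-slab priors. It restricts the signal-to-noise ratio, but again places no condition on the spectrum. It is a statement about convergence only: for non-Gaussian priors, $\mathbf x^*$ need not be the posterior mean.

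## 5 DIVERGENCE FOR OTHER SCHEDULES AND LARGE ENTRIES

We next ask which hypotheses are needed. The first example shows that sequential updates are not enough without randomness.

**Theorem 3.** *Let $m=n\ge160$. Set $\phi_{ai}=1/\sqrt n$ for $i\ge a$ and $\phi_{ai}=-1/\sqrt n$ for $i<a$. In the Gaussian case with variances $\mathbf v^*$, the iteration matrix of the means has spectral radius*

*(a) greater than $1$ under the parallel schedule;*

*(b) at least $1-30/(n-5)$ under the damped parallel update $\boldsymbol\mu\leftarrow(1-\tau)\boldsymbol\mu+\tau\boldsymbol\mu^+$, for every $\tau\in(0,1]$;*

*(c) greater than $1$ under the cyclic schedule in the natural order.*

This design has $S=1$, so by Corollary 1 the random scan needs only $\mathcal O(\log(n/\eta))$ sweeps. Appendix A.5 shows that the parallel and cyclic instabilities also occur for a binary prior within the range of Theorem 2.

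The second example shows that a bound on the entries is necessary.

**Theorem 4.** *For every $\varepsilon_0>\sqrt2$ there is a design with $\varepsilon\le\varepsilon_0$ such that, in the Gaussian case with variances $\mathbf v^*$ and suitable initial means, the random scan has $\sup_k\|\mathbb E\hat{\mathbf x}^k-\mathbf x^*\|=\infty$.*

The largest entry bound that guarantees mean-square convergence therefore lies between $1/2$ and $\sqrt2$.

## 6 RELATED WORK

For pairwise Gaussian models, convergence of BP follows from diagonal dominance (Weiss and Freeman, 2001) or walk-summability (Malioutov et al., 2006). Elidan et al. (2006) compared asynchronous and parallel schedules under a max-norm contraction. These conditions also guarantee convergence of the parallel schedule. Recently, Watanabe (2026) gave a Gaussian model in which the variances converge but the means diverge for every amount of damping.

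For linear Gaussian models with higher-order factors, Du et al. (2018) proved convergence of the variances and characterized convergence of the parallel means by a spectral radius. Li and Wu (2019) derived criteria of this type for asynchronous schedules, including randomized ones, and observed that randomization helps. Such criteria have to be checked on each instance. Theorem 1 gives an entrywise condition and a rate.

The closest work on arbitrary designs is that of Rangan et al. (2019b). They proved that Gaussian generalized AMP converges under damping determined by the peak-to-average ratio of the squared singular values, and obtained local results for convex penalties. The sequential methods of Caltagirone et al. (2014) and Manoel et al. (2015) avoid this tuning, with support from experiments and non-rigorous analysis.

The cancellation of a coupling term in expectation is familiar from randomized primal-dual coordinate methods (Zhang and Xiao, 2017; Chambolle et al., 2018; Gao et al., 2019), and Lemma 2 uses the same mechanism. In those methods the step sizes and extrapolation are chosen to make the cancellation work. BP fixes its own coefficients and retains a different outdated residual on every edge. The weights in (4) are what control this memory. The contrast between cyclic and random orders also has an analogue for multi-block ADMM (Chen et al., 2016; Sun et al., 2020).

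## 7 CONCLUSION

A random schedule alone makes Gaussian BP converge on every regression problem with entries below $1/2$, whatever the spectrum of the design. The same mechanism works for arbitrary bounded priors with small entries and low signal-to-noise ratio. Parallel and cyclic schedules admit no such guarantee.

We have not determined the exact entry threshold in $[1/2,\sqrt2]$, or treated non-Gaussian sum-product updates at high signal-to-noise ratio. Our analysis also does not cover swept AMP itself, which samples without replacement and freezes part of its state during a sweep.

## A Technical Proofs

A superscript $+$ on an edge $(a,i)$ denotes the value that updating $i$ from the current state would write. We repeatedly use $T=t+w$ and $q=Tg-p$.

### A.1 Proof of Lemma 1

The update is $v_{ai}^+=1/(1+A')$, where $A'=\sum_{a'\ne a}\phi_{a'i}^2/t_{a'i}\le S$. In logarithmic coordinates, the Jacobian of $\mathbf v\mapsto\mathbf t$ is nonnegative with row sums $(t-1)/t<1$. The Jacobian of $\mathbf t\mapsto\mathbf v^+$ is nonnegative with row sums $A'/(1+A')\le S/(1+S)$. The composition is thus a sup-norm contraction with factor $S/(1+S)$, and it has a unique fixed point. Each updated coordinate is within $S/(1+S)$ times the current sup-distance of that point, which proves the remaining claims. ∎

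### A.2 Proof of Lemma 2

Substitute $\phi_{aj}\mu_{aj}=\phi_{aj}x_j^*+p_{aj}-w_{aj}g_a^*$ into the definition of $\rho$. This gives $\rho=tg^*+\phi x^*-q$, and the formula for $B_i$ follows. It also gives $(\rho-\phi\hat x)/t=g^*-\gamma$. Hence, by (1),

$$
p^+=\phi u-w^+(g^*-\gamma)+w^+g^*=\phi u+w^+\gamma .
$$

After updating $i$, the row sum of $\mathbf p$ is $q+p^+=(t+w^+)\gamma$, and $T$ becomes $t+w^+$. So $g_a$ becomes $\gamma_{ai}$, and the edge contributes $(t+w^+)\gamma^2-Tg^2$ to $\mathcal G\mathcal E$.

By the definition of $\gamma$ and the identity $q=tg-(p-wg)$,

$$
t\gamma^2=\frac{q^2}t+\frac{2\phi qu}t+\frac{\phi^2u^2}t,\qquad \frac{q^2}t-Tg^2=wg^2-2gp+\frac{(p-wg)^2}t .
$$

The contribution of the edge is therefore

$$
e+2(wg^2-gp)+2\Big(\frac{\phi qu}t+\frac{\phi^2u^2}t\Big).
$$

For fixed $a$, we have $\sum_i(wg^2-gp)=(T_a-1)g_a^2-T_ag_a^2=-g_a^2$. For fixed $i$, the last bracket sums to $-h_iu_i+A_iu_i^2$. This proves (3). ∎

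### A.3 Proofs of Theorem 1 and Corollary 1

**Part (a).** The variances equal $\mathbf v^*$, so $w^+=w$ and $1/V=1/v+\phi^2/t$. Put $\lambda=w/T$. Then $V=v(1-\lambda)$ and $\lambda=\phi^2V/t$, so

$$
\sum_a\lambda_{ai}=1-V_i=:\alpha_i\le1,\qquad \sum_i\lambda_{ai}=1-\frac1{T_a}=:\beta_a\le1.\tag{5}
$$

*Step 1: an identity on each edge.* Let $\delta=p^+-p$. Lemma 2 gives $\delta=T(\gamma-g)$, and the definition of $\gamma$ gives $t(\gamma-g)=\phi u-(p-wg)$. Factoring both differences of squares in $e$ and using $w\gamma=p^+-\phi u$, we obtain

$$
e=(\gamma-g)\big[w(\gamma+g)-\phi u-(p-wg)\big]=\frac\delta T\,[\delta+2wg-2\phi u].
$$

Also,

$$
p^+=\phi u+wg+\lambda\delta,\qquad p=\phi u+wg-(1-\lambda)\delta.\tag{6}
$$

Let $\vartheta=(2+v)/(2-v)$ and $\tilde e=e+\vartheta\,((p^+)^2-p^2)/T$. By (6),

$$
\tilde e=\frac\delta T\Big[(1-\vartheta+2\lambda\vartheta)\delta+2(1+\vartheta)wg+2(\vartheta-1)\phi u\Big].
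$$

After multiplication by $2-v$, the coefficients of $\delta$, $g$ and $u$ in the bracket are

$$
-2v\big(1-\phi^2(2+v)/T\big),\qquad 8\phi^2v,\qquad 4\phi v .
$$

Define $s$ by $\delta=\phi(2-v)s$. Since $\lambda=\phi^2v/T$, we get

$$
\tilde e=2\lambda\big[-Ds^2+2us+4\phi gs\big],\qquad D=2-v-\frac{\phi^2(4-v^2)}T .
$$

Using $\phi^2v^2/T=\lambda v=v-V$,

$$
D=2-V-\frac{4\phi^2}T=\alpha+4\phi^2\beta+(1-4\phi^2)\ge\alpha+4\phi^2\beta+\theta .
$$

*Step 2: the drift is negative.* By the arithmetic-geometric mean inequality,

$$
2us\le(\alpha+\tfrac\theta3)s^2+\frac{u^2}{\alpha+\theta/3},\qquad 4\phi gs\le4\phi^2(\beta+\tfrac\theta3)s^2+\frac{g^2}{\beta+\theta/3}.
$$

As $4\phi^2\le1$, it follows that

$$
\tilde e\le2\lambda\Big[\frac{u^2}{\alpha+\theta/3}+\frac{g^2}{\beta+\theta/3}-\frac\theta3s^2\Big].
$$

By (3) and (4), $\mathcal G\mathcal L\le-2\|\mathbf g\|^2-2\|\mathbf u\|^2+\sum\tilde e$. We sum the last display using (5). Since $\alpha/(\alpha+\theta/3)\le3/(3+\theta)\le1-\theta/4$, and likewise for $\beta$, we find

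$$
\mathcal G\mathcal L\le-\frac\theta2\,N,\qquad N:=\|\mathbf u\|^2+\|\mathbf g\|^2+\sum_{a,i}\lambda_{ai}s_{ai}^2.\tag{7}
$$

*Step 3: $N$ controls $\mathcal L$.* By (6), $p=\phi\,[u+\phi vg-(1-\lambda)(2-v)s]$. Cauchy–Schwarz, $\phi^2\le1/4$ and $\phi^2/T=\lambda/v$ give

$$
\frac{\vartheta p^2}T\le\frac\lambda v\,\vartheta\Big(1+\frac{v^2}4+(2-v)^2\Big)(u^2+g^2+s^2).
$$

For $v\in(0,1]$, we have $\vartheta(1+v^2/4)\le15/4$ and $\vartheta(2-v)^2\le4$. Also $1/v\le1/V\le K$. By (5), the second sum in (4) is at most $8KN$. The first is at most $K\|\mathbf g\|^2$. Hence $\mathcal L\le9KN$, and (7) yields

$$
\mathbb E[\mathcal L_{k+1}\mid\text{past}]\le\Big(1-\frac\theta{18Kn}\Big)\mathcal L_k .\tag{8}
$$

Finally, $\mathcal L$ is nonnegative after any update, so $-\mathcal G\mathcal L\le n\mathcal L$. With (7), this gives $\|\mathbf u\|^2\le2n\mathcal L/\theta$ and proves (a).

**Part (b).** For arbitrary variances we still have $u_i=h_i/(1+A_i)$. By (2), updating $i$ therefore acts as $\mathbf p\mapsto\mathbf M_i(\mathbf v)\mathbf p$, for a matrix $\mathbf M_i$ that is continuous in $\mathbf v$. Regard $\mathcal L$ as the fixed positive definite quadratic form in $\mathbf p$ defined by the weights at $\mathbf v^*$. By (8) and continuity, there is a ball around $\mathbf v^*$, in the metric of Lemma 1, on which

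$$
\frac1n\sum_i\mathcal L(\mathbf M_i(\mathbf v)\mathbf p)\le r\,\mathcal L(\mathbf p)\quad\text{for all }\mathbf p,\qquad r=1-\frac\theta{20Kn}.
$$

By Lemma 1, the variances enter this ball at an almost surely finite stopping time and never leave it. Conditionally on the history up to that time, $r^{-k}\mathcal L(\mathbf p^k)$ is thereafter a nonnegative supermartingale, so it is almost surely bounded. The vector $\mathbf u$ is linear in $\mathbf p$ with bounded coefficients, which gives the rate. Since $\mathbf p^k\to0$ and $\mathbf v^k\to\mathbf v^*$, the messages converge. ∎

**Corollary 1.** The posterior mean minimizes $\|\mathbf y-\boldsymbol\Phi\mathbf x\|^2+\|\mathbf x\|^2$, so $\|\mathbf x^*\|^2+\|\mathbf g^*\|^2\le\|\mathbf y\|^2$. With zero means, $p=-\phi x^*+wg^*$ and $g_a=g_a^*-y_a/T_a$. The first sum in (4) is then at most $4K\|\mathbf y\|^2$. The second is at most $6K\|\mathbf y\|^2$, because $\vartheta\le3$, $\sum_a\phi^2/T\le K$ and $\sum_iw^2/T\le K$. Thus $\mathcal L_0\le10K\|\mathbf y\|^2$, which gives the number of sweeps.

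Now suppose $m=n$ and all magnitudes are equal. By symmetry and uniqueness, $v^*$ is the same on all edges, and (5) gives $T=1/V=K$. Since $\lambda\le1/4$, we have $K-1=Sv=SV/(1-\lambda)\le4S/(3K)$. Hence $K\le1+2\sqrt S$. ∎

### A.4 Proof of Theorem 2

Let $\bar v=1/(1-\varepsilon^2)\le4/3$. Since $V_i\le1$ and $t\ge1$, every updated variance lies in $[0,\bar v]$.

*Step 1: a fixed point exists.* Given $\mathbf x\in[-1,1]^n$ and variances $\mathbf v$ in $[0,\bar v]$, compute $t$ and $A$ from $\mathbf v$ and set $B_i=(\boldsymbol\Phi^\top(\mathbf y-\boldsymbol\Phi\mathbf x))_i+A_ix_i$. Map $(\mathbf x,\mathbf v)$ to the resulting belief means and updated variances. This is a continuous self-map of a compact convex set, so by Brouwer's theorem it has a fixed point $(\mathbf x^*,\mathbf v^*)$.

Use $\mathbf x^*$ as the reference point and set $\mu^*=x^*-v^*\phi g^*$. Then $\mathbf p=0$, and (2) gives $\mathbf u=0$ and $\mathbf p^+=0$. So these messages are fixed by (1). We mark quantities at this fixed point with a star.

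*Step 2: the beliefs.* Let $z_{ai}=\phi_{ai}(v_{ai}-v^*_{ai})$, and let $d_i$ be twice the total variation distance between $b_i$ and $b_i^*$. If a function takes values in an interval of length $\ell$, its expectations under the two beliefs differ by at most $\ell d_i/2$. Since $V_i=\min_{c\in[-1,1]}\mathbb E_{b_i}(x-c)^2$, we obtain

$$
|u_i|\le d_i,\qquad|V_i-V_i^*|\le2d_i .
$$

By (2),

$$
\log\frac{db_i}{db_i^*}(x)=h_ix-\tfrac12(A_i-A_i^*)(x-x_i^*)^2+\text{const}.
$$

Integrating against $b_i-b_i^*$ gives the sum of the two Kullback–Leibler divergences, which is at least $d_i^2$ by Pinsker's inequality. Therefore $h_iu_i\ge d_i^2-|A_i-A_i^*|d_i$.

Let $\mathbf z_a$ be row $a$ of $\mathbf z$. Cauchy–Schwarz gives $|t_{ai}-t^*_{ai}|\le\sqrt S\|\mathbf z_a\|$. Since $t,t^*\ge1$, a second application gives $(A_i-A_i^*)^2\le S^2\sum_a\phi_{ai}^2\|\mathbf z_a\|^2$. Hence $\sum_i(A_i-A_i^*)^2\le S^3\|\mathbf z\|^2$. Using also $A_i\le S$,

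$$
\sum_i(-2h_iu_i+A_iu_i^2)\le-(2-S)\|\mathbf d\|^2+2S^{3/2}\|\mathbf z\|\|\mathbf d\|\le-(2-S-2S^2)\|\mathbf d\|^2+\frac S2\|\mathbf z\|^2.\tag{9}
$$

*Step 3: the edge terms.* Put $N=\|\mathbf g\|^2+\|\mathbf d\|^2+\|\mathbf p\|^2+\|\mathbf z\|^2$. In this step and the next, $\mathcal O(\cdot)$ hides absolute constants. As arrays over edges,

$$
\|\phi u\|\le\sqrt S\|\mathbf d\|,\qquad\|\phi g\|\le\sqrt S\|\mathbf g\|,\qquad\|wg\|\le\bar v\varepsilon\sqrt S\|\mathbf g\|.
$$

We have $\gamma=g+(\phi u-p+wg)/t$, $\sqrt{w^+}\le\sqrt{\bar v}\,|\phi|$ and $\bar v=1+\mathcal O(\varepsilon^2)$. The triangle inequality and (2) now give

$$
\begin{aligned}
\|\sqrt{w^+}\gamma\|^2&\le S\|\mathbf g\|^2+\mathcal O(\varepsilon)N,\\
\|p-wg\|^2&\le\|\mathbf p\|^2+\mathcal O(\varepsilon)N,\\
\|\mathbf p^+\|^2&\le S\|\mathbf d\|^2+\mathcal O(\varepsilon)N.
\end{aligned}\tag{10}
$$

On $V\in[0,1]$ and $t\ge1$, the partial derivatives of $V/(1-\phi^2V/t)$ are bounded in magnitude by $\bar v^2$ and $\varepsilon^2\bar v^2$, respectively. Hence $\|\mathbf z^+\|\le\bar v^2(2\sqrt S\|\mathbf d\|+\varepsilon^2S\|\mathbf z\|)$, and

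$$
\|\mathbf z^+\|^2\le4S\|\mathbf d\|^2+\mathcal O(\varepsilon)N.\tag{11}
$$

*Step 4: the drift.* Dropping $-wg^2$ in (3) and using $t\ge1$,

$$
\mathcal G\mathcal E\le-2\|\mathbf g\|^2+\sum_i(-2h_iu_i+A_iu_i^2)+\|\sqrt{w^+}\gamma\|^2+\|p-wg\|^2 .
$$

Let $\mathcal L'=\mathcal E+(2-2S)\|\mathbf p\|^2+\frac14\|\mathbf z\|^2$. Note that $\mathcal G\|\mathbf p\|^2=\|\mathbf p^+\|^2-\|\mathbf p\|^2$, and similarly for $\mathbf z$. Combining (9)–(11),

$$
\mathcal G\mathcal L'\le-(2-S)\|\mathbf g\|^2-(1-2S)\Big(2\|\mathbf d\|^2+\|\mathbf p\|^2+\tfrac14\|\mathbf z\|^2\Big)+\mathcal O(\varepsilon)N .
$$

For a sufficiently small absolute $c_0$, this is at most $-(1-2S)N/8$. Since $T_a\le2$, we have $\mathcal L'\le2N$. So $\mathcal L'$ contracts by the factor $1-(1-2S)/(16n)$ per step in conditional expectation.

As in A.3, $\|\mathbf u\|^2\le N\le8n\mathcal L'/(1-2S)$, which gives the rate. Moreover $\mathcal L'\to0$ almost surely, so the messages converge to the fixed point of Step 1. Any other fixed point with nonnegative variances is an admissible starting state, so it must coincide with this one. ∎

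### A.5 Proof of Theorem 3

At the variance fixed point, substituting $u=Vh$ and $1/V=1/v+\phi^2/t$ into (2) gives

$$
p_{ai}^+=-\phi_{ai}v_{ai}\sum_{a'\ne a}\frac{\phi_{a'i}}{t_{a'i}}\sum_{j\ne i}p_{a'j}.\tag{12}
$$

The change of variables from $\boldsymbol\mu$ to $\mathbf p$ is affine and invertible, so it suffices to study (12).

Index rows and columns by $0,\dots,n-1$. Define $\sigma:\mathbb Z\to\{\pm1\}$ by $\sigma(k)=1$ for $0\le k<n$ and $\sigma(k+n)=-\sigma(k)$. Then $\phi_{ai}=\sigma_{ai}/\sqrt n$, where $\sigma_{ai}=\sigma(i-a)$. The values $v\in[1/2,1]$ and $t\in[1,2)$ are the same on all edges. With $c=v/(nt)$, (12) becomes

$$
p_{ai}^+=-c\,\sigma_{ai}\sum_{a'\ne a}\sigma_{a'i}\sum_{j\ne i}p_{a'j},\qquad c\ge\frac1{4n},\qquad\kappa:=(n-1)c=\frac{t-1}t<\frac12.\tag{13}
$$

We use the Fourier expansion

$$
\sigma(k)=\sum_{\omega^n=-1}\hat\sigma_\omega\omega^k,\qquad\hat\sigma_\omega=\frac2{n(1-\omega^{-1})}.
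$$

For $\omega=e^{\pm\mathrm i\pi/n}$ we have $|\hat\sigma_\omega|\ge2/\pi$. Since $\sum_i\sigma_{ai}\omega^{-i}=n\hat\sigma_\omega\omega^{-a}$, the largest singular value $s$ of $(\sigma_{ai})$ is at least $2n/\pi$. Hence $cs^2\ge n/10$.

**Parts (a) and (b).** Let $\mathbf f$ and $\mathbf r$ be right and left singular vectors for $s$. The arrays $\sigma_{ai}f_i$ and $r_a$ are linearly independent, because $(\sigma_{ai})$ does not have rank one. On arrays $p_{ai}=X\sigma_{ai}f_i+Rr_a$, the parallel update (13) acts by

$$
R^+=\kappa R+csX,\qquad X^+=\kappa X-sR^+ .
$$

This is the singular-value reduction used for alternating gradient descent-ascent on bilinear games (Gidel et al., 2019; Zhang et al., 2022), with an additional factor $\kappa$. The characteristic polynomial is $(\nu-\kappa)^2+cs^2\nu$. Its roots $\nu_1<\nu_2<0$ have product $\kappa^2$ and sum $2\kappa-cs^2$. So $|\nu_2|<1/2$ and $|\nu_1|\ge n/10-3/2>1$, which proves (a).

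Damping turns these roots into $1-\tau(1+|\nu_1|)$ and $1-\tau(1+|\nu_2|)$. If $\tau>20/(n-5)$, the first is below $-1$. Otherwise the second is at least $1-30/(n-5)$. This proves (b).

**Part (c).** Let $P_a(k)$ be the value written on edge $(a,\,k\bmod n)$ at step $k$. Set

$$
Q_a(k)=\sum_{l=1}^{n-1}P_a(k-l),\qquad X(k)=\sum_a\sigma(k-a)Q_a(k).
$$

The product $\sigma(k-a)\sigma(k-a')$ has period $n$ in $k$. The cyclic iteration is therefore

$$
P_a(k)-cQ_a(k)=-c\,\sigma(k-a)X(k).\tag{14}
$$

Let $F(z)=\sum_{l=1}^{n-1}z^{-l}$, so that $c|F(z)|<1/2$ for $|z|\ge1$. For real $\zeta\ge1$, consider

$$
P_a(k)=-c\,\zeta^k\sum_{\omega^n=-1}\frac{\hat\sigma_\omega\,\omega^{k-a}}{1-cF(\zeta\omega)}.
$$

Passing from $P$ to $Q$ multiplies each term by $F(\zeta\omega)$. The left side of (14) thus equals $-c\,\sigma(k-a)\zeta^k$, and (14) holds exactly when $X(k)=\zeta^k$. By orthogonality of the characters, this is the equation

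$$
H(\zeta):=1+nc\sum_{\omega^n=-1}|\hat\sigma_\omega|^2\frac{F(\zeta\omega)}{1-cF(\zeta\omega)}=0 .
$$

The function $H$ is real by conjugate symmetry. It is continuous on $[1,\infty)$ and tends to $1$ at infinity.

For $\omega=e^{\mathrm i\psi}$ with $\omega^n=-1$, we have $F(\omega)=-\mathrm i\cot(\psi/2)$. Consequently,

$$
\operatorname{Re}\frac{F(\omega)}{1-cF(\omega)}=-\frac{c|F(\omega)|^2}{1+c^2|F(\omega)|^2}\le-\frac c2|F(\omega)|^2 .
$$

Keep only the two terms $\omega=e^{\pm\mathrm i\pi/n}$, and use $\cot(\pi/2n)\ge n/2$. This gives

$$
H(1)\le1-\frac{n^3c^2}{\pi^2}\le1-\frac n{16\pi^2}<0 .
$$

So $H$ has a root $\zeta>1$. The corresponding $P$ is a nonzero solution of (14) with $P_a(k+n)=-\zeta^nP_a(k)$. The matrix of one sweep therefore has the eigenvalue $-\zeta^n$. ∎

**A binary prior.** Take $\pi_i$ uniform on $\{\pm1\}$, $\mathbf y=0$ and $\phi_{ai}=\sigma_{ai}/(2\sqrt n)$, so that $S=1/4$. There is a fixed point with zero means, $V_i=1$ and a common variance $v\in[1,\bar v]$. Here $u_i=\tanh h_i$, so the linearized update of $\mathbf p$ does not involve the variance errors. It is (13) with $c\ge1/(8n)$ and $\kappa<1/2$. The arguments above show that this fixed point is linearly unstable under both the parallel and the cyclic schedule for $n\ge640$. For large $n$, Theorem 2 shows that the random scan converges to it globally.

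### A.6 Proof of Theorem 4

Let $m=n\ge8$. Set $c_{ai}=\sqrt2$ for $a=i$ and $c_{ai}=-\sqrt2/(n-1)$ otherwise. Let $\lambda_{ai}=c_{ai}^2/(1+c_{ai}^2)$. All row and column sums of $(\lambda_{ai})$ equal $1-V$ for one number $V>0$, and $V\to1/3$ as $n\to\infty$. Define

$$
\phi_{ai}=\frac{c_{ai}}{(1+c_{ai}^2)V},\qquad v_{ai}=(1+c_{ai}^2)V .
$$

The diagonal entries of $\boldsymbol\Phi$ tend to $\sqrt2$ and the others tend to $0$. So $\varepsilon\le\varepsilon_0$ for large $n$.

We have $w=\lambda/V$, $T=1/V$, $t=1/v$ and $A_i=1/V-1$. It follows that $1+A_i-\phi^2/t=1/v$, so $\mathbf v=\mathbf v^*$. In (12), both $\phi v$ and $\phi/t$ equal $c_{ai}$.

Consider the plane of arrays $\mathbf p$ that take one value on the diagonal and another off it. On this plane, the parallel map (12) equals $-\mathbf C^2$, where

$$
\mathbf C=\sqrt2\begin{pmatrix}0&n-1\\-\frac1{n-1}&-\frac{n-2}{n-1}\end{pmatrix},\qquad\det\mathbf C=2,\qquad0<(\operatorname{tr}\mathbf C)^2<2 .
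$$

The eigenvalues of $-\mathbf C^2$ are therefore nonreal, with real part $\det\mathbf C-\frac12(\operatorname{tr}\mathbf C)^2>1$.

Under the random scan, each entry of $\mathbf p$ is refreshed with probability $1/n$. So $\mathbb E\mathbf p^k$ evolves on the plane by $(1-\frac1n)\mathbf I-\frac1n\mathbf C^2$, whose eigenvalues are nonreal and have modulus greater than $1$. On this plane,

$$
u_i=-V\,(1,\ n-1)\,\mathbf C\,\mathbf p
$$

is a nonzero linear functional. Hence $\mathbb E u_i^k$ is unbounded for every nonzero starting point in the plane. ∎
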